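# THE OPTIMAL NORMALIZATION EXPONENT FOR RÉNYI ENTROPY CRITERIA OF LARGE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study the smallest exponent $\beta_r$ for which $e^{\beta h_r}$ is superadditive over independent real sources, where $h_r$ is the Rényi entropy of order $r>1$. We show that this entropy, normalized by the cumulant of order $\beta$, is a universal contrast for blind signal extraction if and only if $\beta\ge\beta_r$. The known bounds on $\beta_r$ differ by a factor that tends to two as $r\to\infty$. We obtain explicit bounds that differ by less than $0.35$ for every $r\ge35$. We also prove that $\beta_r=(r-1)/\log_2((r+\gamma_r)/2)$, where $\gamma_r\to\pi^2/3-3$ as $r\to\infty$.

## 1. INTRODUCTION

Blind signal extraction seeks one independent component of a linear mixture by optimizing a contrast of a single output. Entropy contrasts work because mixing increases the entropy at least as fast as it increases a suitable measure of scale [1, 2, 3].

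Cruces and Durán [4] made this principle precise for the Rényi entropies of orders $r\in\{0,1\}$. Their criteria can be normalized by a cumulant of order $\beta\ge1+r$, and they rest on the inequality

$$e^{\beta h_r(S_1+S_2)}\ge e^{\beta h_r(S_1)}+e^{\beta h_r(S_2)}. \tag{1}$$

For the remaining orders they had only the limiting case $\beta=\infty$ [5, 6]. Pham, Vrins and Verleysen [7] later showed that the usual variance normalization can fail for a general Rényi entropy.

For $r>1$, Bobkov and Marsiglietti [8] proved (1) with $\beta=1+r$, and they obtained a lower bound on the exponent from uniform variables. Li [9] reduced the sufficient exponent (see also [10]). Thus, the smallest exponent $\beta_r$ valid for real sources is known to satisfy

$$\frac{r-1}{\log_2\frac{r+1}{2}}\;\le\;\beta_r\;\le\;\frac{2(r-1)}{\log_2\frac{(r+1)^{r+1}}{4r^r}}. \tag{2}$$

The ratio of these bounds tends to two. The recent preprint [11] determines the best exponent that is valid in all dimensions at once. The output of an extraction system is scalar, however, and we know of no earlier improvement of the upper bound in (2) on the line.

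Here we close this gap for large orders. We will prove that

$$\beta_r\le\frac{r-1}{\log_2\frac{r-3}{2}}\quad(r\ge35),\qquad \beta_r=\frac{r-1}{\log_2\frac{r+\pi^2/3-3+o(1)}{2}}\quad(r\to\infty).$$

The constant $\pi^2/3-3$ comes from an explicit rounding of the edges of the uniform density. We will also construct, for every $r>1$ and every cumulant order below $\beta_r$, bounded sources for which the normalized criterion prefers a mixture.

## 2. SIGNAL MODEL AND NOTATION

The observations are $\mathbf X=\mathbf A\mathbf S$, where $\mathbf A$ is nonsingular and $S_1,\dots,S_N$ are independent real sources with densities $f_j\in L^r(\mathbf R)$. The output is $Y=\mathbf u^T\mathbf X=\mathbf g^T\mathbf S$, with $\mathbf g\ne\mathbf 0$. Throughout, $r>1$ and

$$n=r-1,\qquad \epsilon=1/n,\qquad h_r(S_j)=-\epsilon\log\int f_j^r .$$

Recall that $h_r$ is nonincreasing in $r$. We write $r'$ for the conjugate exponent of $r$.

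An exponent $\beta>0$ is *admissible* if (1) holds for every pair of such sources. Since $\ell_\beta$ norms are continuous and nonincreasing in $\beta$, the admissible exponents form a half-line $[\beta_r,\infty)$. We define $\gamma_r$ by

$$\beta_r=\frac{n}{\log_2((r+\gamma_r)/2)}.$$

For two sources, let $k=f_1*f_2$ and $p_j=e^{-h_r(S_j)}$. We order them so that $p_2/p_1=e^t$ with $t\ge0$. With $b=n/\beta$, inequality (1) reads

$$\int k^r\le\big(p_1^{-\beta}+p_2^{-\beta}\big)^{-b}. \tag{3}$$

This inequality is unaffected by a common rescaling of the sources. We will also use

$$v_j=f_j/p_j,\qquad \int v_j=\int v_j^r=\frac1{p_j},\qquad L=\frac12\Big(\frac1{p_1}+\frac1{p_2}\Big).$$

Finally, $I=[-\frac12,\frac12]$, and $T=1_I*1_I$ is the triangular pulse $T(z)=(1-|z|)_+$. It satisfies $\int T^r=2/(r+1)$.

## 3. CONVOLUTION INEQUALITIES FOR RÉNYI ENTROPIES

We start from two known results. The first is the sharp Young inequality [12, 13]. The second follows from the Riesz rearrangement inequality (see [14]).

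**Theorem 1 (Known convolution inequalities)** *If $r_1,r_2>1$ and $1/r_1'+1/r_2'=1/r'$, then*

$$\|f_1*f_2\|_r\le(C_{r_1}C_{r_2}/C_r)^{1/2}\,\|f_1\|_{r_1}\|f_2\|_{r_2},\qquad C_\eta=\eta^{1/\eta}/\eta'^{1/\eta'}.$$

*Moreover, $\|f_1*f_2\|_r$ does not decrease when $f_1$ and $f_2$ are replaced by their symmetric decreasing rearrangements.*

Rearrangement preserves $p_1$ and $p_2$. Hence, in all the upper bounds on $\int k^r$, we assume that $f_1$ and $f_2$ are even and nonincreasing on $(0,\infty)$. The same is then true of $k$.

Young's inequality, applied as in [8, 9], will suffice for sources whose entropies are well separated.

**Lemma 1 (Unequal entropies)** *If $p_1=1$, then $\int k^r\le(1-e^{-2t-2\epsilon})^{1/2}$.*

*Proof:* For $0<\mu\le1/2$, take $1/r_1'=(1-\mu)/r'$ and $1/r_2'=\mu/r'$. Theorem 1, together with $h_{r_j}\ge h_r$, gives

$$2h_r(S_1+S_2)\ge-2\mu t+\Lambda(\mu)+\Lambda(1-\mu)-\Lambda(1),$$

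where $\Lambda(a)=a\log(1+\epsilon/a)+\epsilon\log(1+a/\epsilon)$. On $[\frac12,1]$ we have $\Lambda'(a)=\log(1+\epsilon/a)\le2\epsilon$. The right-hand side is therefore at least $\Lambda(\mu)-\mu s$, with $s=2t+2\epsilon$. For $\mu=\epsilon/(e^s-1)\le1/2$, this last expression equals $-\epsilon\log(1-e^{-s})$. $\square$

For nearly equal entropies this method loses too much. Its extremal functions are Gaussian, so that $k^r$ has a peak of width of order $r^{-1/2}$. The peak of $T^r$ has width of order $r^{-1}$. The next two lemmas show that every convolution lies below a corner similar to that of $T$.

For $r>2$, $a\ge0$ and $0\le l\le1-\epsilon$, define

$$\Delta_l(a)=a\,\big[\,1-\epsilon+\epsilon a^n-\max(l,a)\,\big].$$

This is nonnegative, because $a\le1-\epsilon+\epsilon a^n$. Let $\ell(s)$ be the average of the lengths of the two centered intervals $\{v_1>s\}$ and $\{v_2>s\}$.

**Lemma 2 (Overlap bound)** *Let $r>2$, $z\ge0$ and $0\le l\le1-\epsilon$. Assume that $\ell(s)\ge z$ for $0<s<l$. Then, with $\tilde v_2(x)=v_2(x-z)$,*

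$$\frac{k(z)}{p_1p_2}\le L-l^2z-\frac12\sum_{j=1}^2\int\Delta_l(v_j)-R, \tag{4}$$

*where $R=\int\big[(v_1-l)_+(l-\tilde v_2)_++(\tilde v_2-l)_+(l-v_1)_+\big]\ge0$.*

*Proof:* For all $a,a'\ge0$,

$$aa'+(a-l)_+(l-a')_++(a'-l)_+(l-a)_+\le l\min(a,a',l)+\tfrac12(a^2-l^2)_++\tfrac12(a'^2-l^2)_+ .$$

This is immediate if $a,a'\le l$. If $a,a'\ge l$, it reduces to $2aa'\le a^2+a'^2$. If $a'\le l\le a$, it reduces to $2l(a-l)\le a^2-l^2$, and the remaining case is symmetric. We now have the chain

$$\begin{aligned}
\frac{k(z)}{p_1p_2}+R&\overset{(a)}{\le}l\int\min(v_1,\tilde v_2,l)+\frac12\sum_j\int(v_j^2-l^2)_+\\
&\overset{(b)}{\le}l\int_0^l(\ell(s)-z)\,ds+\frac12\sum_j\int(v_j^2-l^2)_+\\
&\overset{(c)}{=}\frac12\sum_j\int v_j\max(l,v_j)-l^2z .
\end{aligned}$$

Step (a) integrates the scalar inequality. Step (b) holds because the intervals $\{v_1>s\}$ and $\{\tilde v_2>s\}$ overlap in a length of at most $(\ell(s)-z)_+$. Step (c) uses $\int_0^l\ell=\frac12\sum_j\int\min(v_j,l)$. To conclude, note that $\int v_j\max(l,v_j)=1/p_j-\int\Delta_l(v_j)$. $\square$

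**Lemma 3 (Corner bound)** *Let $r>2$ and $M=(p_1+p_2)/2=p_1p_2L$. Then*

$$k(z)\le M-p_1p_2(1-\epsilon)^2\min(|z|,L/3). \tag{5}$$

*Consequently, if $k(0)\le P\le M$ and $m=M\,(1-(1-\epsilon)^2/3)$, then*

$$\int k^r\le\frac{2P^r}{p_1p_2(1-\epsilon)^2}\Big(M-\frac{r}{r+1}P\Big)+m^n. \tag{6}$$

*Proof:* By monotonicity it suffices to prove (5) for $0\le z\le L/3$. Take the largest $l\in[0,1-\epsilon]$ allowed in Lemma 2. If $l=1-\epsilon$, then (4) gives the result.

Otherwise $\ell(l)\le z$, by right continuity. Hölder's inequality then yields

$$\frac12\sum_j\int_{\{v_j>l\}}v_j\le L^{1/r}z^{1-1/r}\le\frac{3^{1/r}L}{3}\le\frac{(1+2\epsilon)L}{3}.$$

Since $\Delta_l(a)\ge(1-\epsilon-l)a$ for $a\le l$, it follows that

$$\frac12\sum_j\int\Delta_l(v_j)\ge(1-\epsilon-l)\,\frac{2(1-\epsilon)L}{3}\ge\big((1-\epsilon)^2-l^2\big)z .$$

Substitution in (4) proves (5).

On $|z|\le L/3$, the density $k$ lies below the trapezoid $\min\{P,(M-p_1p_2(1-\epsilon)^2|z|)_+\}$. The integral of the $r$-th power of this trapezoid is the first term of (6). Outside that interval we use $k^r\le m^nk$. $\square$

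## 4. THE OPTIMAL EXPONENT

We now combine these bounds. For $r\ge35$ and $-3\le\gamma\le1$, put

$$b=\log_2\frac{r+\gamma}{2},\qquad\beta=\frac nb,\qquad\theta=\beta t,\qquad\tau=\tanh\frac\theta2 .$$

When $p_1=1$, the desired inequality (3) becomes

$$\int k^r\le(1+e^{-\theta})^{-b}=\frac{2}{r+\gamma}(1+\tau)^b. \tag{7}$$

**Lemma 4 (Two regimes)** *Let $r\ge35$, $-3\le\gamma\le1$ and $p_1=1$. If $\theta\ge3$, then (7) holds. If $\theta\le3$, then*

$$\int k^r\le\frac{2}{r-3}\Big(1+b\tau+\frac65\,b\tau^2\Big). \tag{8}$$

*Proof:* The assumptions imply

$$b\ge4,\qquad2\epsilon\le\frac1{2^b-1},\qquad b\epsilon\le\frac{\log_2(1+n/2)}{n}\le\frac{\log_218}{34}<\frac18 .$$

Suppose first that $\theta\ge3$. Let $s=2t+2\epsilon=2\epsilon(b\theta+1)$ and $E(s)=-\log(1-e^{-s})$. By Lemma 1, it suffices to show that $e^\theta E(s)\ge2b$. Since $E(s)\ge e^{-s}$, we have $-E'/E\le1/(1-e^{-s})\le1+1/s$. Hence

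$$\frac{d}{d\theta}\log\big(e^\theta E(s)\big)\ge1-2b\epsilon-\frac1\theta>0,$$

and only $\theta=3$ needs to be checked. There $s\le(3b+1)/(2^b-1)$, so that

$$1-e^{-s}\le\frac{2s}{2+s}\le\frac{6b+2}{2^{b+1}+11}\le e^{-b/10}.$$

The last inequality holds at $b=4$, where it reads $26/43\le e^{-0.4}$. It persists for $b\ge4$, because the logarithmic derivative of the last fraction is at most $\frac3{13}-\frac{32}{43}\log2<-\frac1{10}$. Thus $e^3E(s)\ge e^3b/10>2b$.

Suppose now that $\theta\le3$, so that $t\le\theta/8\le3/8$. Hölder's inequality and $h_{r'}\ge h_r$ give $k(0)\le\|f_1\|_r\|f_2\|_{r'}\le e^{t/r}$. We apply (6) with $P=e^{t/r}\in[1,M]$. Here

$$m\le\frac{1+e^{3/8}}2\Big(1-\frac{(33/34)^2}{3}\Big)<0.843 .$$

The function $n^2\,0.843^n$ is below $3.5$ at $n=34$ and decreases afterwards, so $m^n\le4/n^2$. Using also $(1-\epsilon)^{-2}\le n/(n-2)$, we obtain

$$\int k^r\le\frac{n}{n-2}\Big(e^t-1+\frac2{n+2}\Big)+\frac4{n^2}\le\frac2{n-2}\Big(1+\frac n2(e^t-1)\Big).$$

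Since $nt=b\theta$ and $t\le\theta/8$, we have $\frac n2(e^t-1)\le4b(e^{\theta/8}-1)$.

As a power series in $\tau$, the function $4(e^{\theta/8}-1)=4(e^{(\operatorname{artanh}\tau)/4}-1)$ starts with $\tau$ and has nonnegative coefficients. It is therefore at most $\tau+\frac65\tau^2$ on the whole range, provided that this holds at $\theta=3$. At that point the two sides are $1.819\ldots$ and $1.888\ldots$. $\square$

The finer asymptotics are governed by the edges of the densities. Define $\rho(\xi)=1-e^{-\xi}$ for $\xi>0$. Then

$$-\int_0^\infty\log\rho=\frac{\pi^2}6,\qquad-\int_0^\infty\rho\log\rho=\frac{\pi^2}6-1,$$

and we set

$$c=2\int_0^\infty(1-\rho+\rho\log\rho)\,d\xi=4-\frac{\pi^2}3 .$$

**Lemma 5 (Maximal gain from the edges)** *Consider a sequence of orders $r\to\infty$ and of pairs of sources with $p_1p_2=1$ and $t=o(\epsilon)$. Then*

$$\int k^r\le\frac2{r+1}+2c\,\epsilon^2+o(\epsilon^2).$$

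*Proof:* We pass to a subsequence along which $\epsilon^{-2}\big(\int k^r-\frac2{r+1}\big)$ tends to its upper limit, which we may assume positive. Note that $p_j=1+o(\epsilon)$ and $M=L=\cosh(t/2)=1+o(\epsilon^2)$.

*Step 1: both densities are nearly uniform.* Write $k(0)=L(1-\omega\epsilon)$, with $\omega\ge0$. Inequality (6) with $P=k(0)$ gives

$$\int k^r\le2\epsilon\,\big[(1+\omega)e^{-\omega}+o(1)\big].$$

This forces $\omega\to0$. By Lemma 2 with $l=z=0$, we get $\int\Delta_0(v_j)=o(\epsilon)$.

The function $\chi(a)=1-\epsilon+\epsilon a^n-a$ is convex and vanishes at $a=1$. For fixed $\eta>0$, we have $n\chi(1\pm\eta\epsilon)\to e^{\pm\eta}-1\mp\eta>0$. Convexity thus provides a constant $K_\eta$ such that, for large $r$ and all $a\ge0$,

$$|a-1|\le\eta\epsilon+K_\eta\chi(a).$$

Since $\Delta_0(a)=a\chi(a)$ and $\eta$ is arbitrary, $\int v_j|v_j-1|=o(\epsilon)$.

Next, $|a-1_{\{a>1/2\}}|\le2a|a-1|$. Hence $v_j$ is within $o(\epsilon)$, in $L^1$, of the indicator of a centered interval. The length of that interval must be $1/p_j+o(\epsilon)$, and so

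$$\|v_j-1_I\|_1=o(\epsilon). \tag{9}$$

Monotonicity also gives $v_j(x)^r\le1/(2p_j|x|)$. Combining this with (9) and monotonicity, we find for every $\xi>0$ that

$$v_j(\tfrac12-\epsilon\xi)\to1,\qquad v_j(\tfrac12+\epsilon\xi)\to0 .$$

The functions $n\,(v_j(\frac12-\epsilon\xi)-1)$ are nondecreasing on $0<\xi<n/2$. By Helly's selection theorem, along a further subsequence they converge pointwise to functions $\phi_j$. The bound on $v_j^r$ shows that $\phi_j$ takes values in $[-\infty,0]$.

*Step 2: the convolution near its peak.* Fix $C\ge1$ and $y>0$. Put $l=1-C\epsilon$, $z=\epsilon y$ and $\psi_j=\max(\phi_j,-C)$. For large $r$ we have $v_j(z/2)\ge l$, since otherwise $\|v_j-1_I\|_1\ge(1-z)C\epsilon$, contrary to (9). Thus Lemma 2 applies.

For every $\xi>0$,

$$n\,\Delta_l\big(v_j(\tfrac12-\epsilon\xi)\big)\to e^{\phi_j(\xi)}-1-\psi_j(\xi)\ge0 .$$

In the first term of $R$ we keep only the points $x=-\frac12+\epsilon\xi$ with $0<\xi<y$. At these points $\tilde v_2\to0$ and $n(v_1-l)_+\to\psi_1+C$. In the second term we keep the points $x=z+\frac12-\epsilon\xi$, where the roles of the two functions are exchanged. Fatou's lemma gives

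$$\liminf\epsilon^{-2}R\ge\sum_j\int_0^y(\psi_j+C)\,d\xi .$$

We also have $l^2z=z-2Cy\epsilon^2+o(\epsilon^2)$. Applying Fatou's lemma to the terms $\Delta_l(v_j)$ in (4) as well, we obtain

$$\limsup\frac{k(\epsilon y)-T(\epsilon y)}{\epsilon^2}\le\Theta(y):=-\sum_j\Big[\int_0^\infty(e^{\phi_j}-1-\psi_j)\,d\xi+\int_0^y\psi_j\,d\xi\Big],$$

where the value $-\infty$ is allowed. Since $T(\epsilon y)^n\to e^{-y}$, it follows that

$$\limsup\ \epsilon^{-1}\big(k(\epsilon y)^r-T(\epsilon y)^r\big)\le e^{-y}\Theta(y). \tag{10}$$

*Step 3: integration.* For $0\le z=\epsilon y\le1/3$, Lemma 3 bounds $k$ by $\bar k=L-(1-\epsilon)^2z$. For large $r$,

$$0\le\bar k-T\le\epsilon^2(1+2y),\qquad\bar k^n\le2e^{-y/2}.$$

The expression in (10) is therefore at most $4(1+2y)e^{-y/2}$, which is integrable. The region $|z|>1/3$ contributes at most $(L-(1-\epsilon)^2/3)^n=o(\epsilon^2)$ to $\int k^r$. The reverse Fatou lemma and Fubini's theorem now give

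$$\limsup\frac1{2\epsilon^2}\Big(\int k^r-\frac2{r+1}\Big)\le\int_0^\infty e^{-y}\Theta(y)\,dy=\sum_j\int_0^\infty\big(1-e^{\phi_j}+\rho\,\psi_j\big)\,d\xi .$$

Where $\phi_j\ge-C$, the integrand is at most $1-\rho+\rho\log\rho$, its value at $\phi_j=\log\rho$. Elsewhere it is at most $1-C\rho$. The right-hand side is thus at most $c+2\int_0^\infty(1-C\rho)_+\,d\xi$. Letting $C\to\infty$ completes the proof. $\square$

The last step identifies the best edge profile, $\phi_j=\log\rho$. The following example realizes it.

**Lemma 6 (Asymptotically extremal sources)** *Let $f$ be the density proportional to*

$$v(x)=\big(1-e^{-n(1/2-|x|)}\big)^{1/n}\,1_I(x).$$

*Then, as $r\to\infty$,*

$$\frac{\int(f*f)^r}{\int f^r}\ge\frac2{r+1}\big(1+c\,\epsilon+o(\epsilon)\big).$$

*Proof:* Let $\delta=1_I-v$ and $\xi=n(\frac12-|x|)$. On $I$ we have $0\le n\delta\le-\log\rho(\xi)$, and $n\delta\to-\log\rho(\xi)$ for fixed $\xi$. By dominated convergence,

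$$\int v=1-\frac{\pi^2}3\epsilon^2+o(\epsilon^2).$$

From $e^{-\xi}\le1-\rho^{1+\epsilon}\le(1+\epsilon)e^{-\xi}$ we also get $\int v^r=1-2\epsilon+O(\epsilon^2)$.

Since $v*v\ge T-2\,(1_I*\delta)$, convexity of the $r$-th power gives

$$\int(v*v)^r\ge\frac2{r+1}-2\int\delta\cdot\big(rT^n*1_I\big).$$

On $I$, the last convolution equals $2-(1-\epsilon\xi)^r-(\epsilon\xi)^r$. This is at most $2$ and tends to $1+\rho(\xi)$. Hence

$$\int(v*v)^r\ge\frac2{r+1}-4\Big(\frac{\pi^2}3-1\Big)\epsilon^2+o(\epsilon^2).$$

The ratio in the statement equals $\int(v*v)^r\big/\big[(\int v)^r\int v^r\big]$. Substituting the three estimates, the coefficient of $\epsilon$ is $-2(\frac{\pi^2}3-1)+\frac{\pi^2}3+2=c$. $\square$

**Theorem 2 (Optimal exponent on the line)** *For every $r\ge35$,*

$$\frac{r-1}{\log_2\frac{r+1}2}\le\beta_r\le\frac{r-1}{\log_2\frac{r-3}2}, \tag{11}$$

*that is, $-3\le\gamma_r\le1$. Moreover,*

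$$\lim_{r\to\infty}\gamma_r=\frac{\pi^2}3-3 .$$

*Proof:* For two sources with a common density $f$, inequality (3) at $\beta=\beta_r$ reads $\int(f*f)^r\big/\int f^r\le2/(r+\gamma_r)$. The choice $f=1_I$ gives $\gamma_r\le1$, which is the known lower bound in (2). Lemma 6 gives $\limsup\gamma_r\le1-c$.

For $b\ge4$ we have

$$(1+\tau)^b\ge1+b\tau+\frac{b(b-1)}2\tau^2,\qquad\frac{b-1}2>\frac65 . \tag{12}$$

Therefore Lemma 4 proves (7) for $\gamma=-3$, and $\gamma_r\ge-3$.

It remains to show that $\liminf\gamma_r\ge1-c$. Fix $\gamma\in[-3,1-c)$ and suppose that (7) fails along a sequence $r\to\infty$. By Lemma 4, $\theta\le3$. Comparing (8) with (12), and writing $w=b\tau$, we get

$$\Big(\frac12-\frac{17}{10b}\Big)w^2\le\frac4{r-3}\,(1+w+w^2).$$

Since $b\to\infty$, this implies $w^2=O(\epsilon)$. On $[0,3]$ we have $\theta\le4\tau$, so $nt=b\theta=O(\epsilon^{1/2})$. In particular, $t=o(\epsilon)$ and $b\theta^2=o(\epsilon)$.

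Now rescale the sources so that $p_1p_2=1$. The failure of (3) means that

$$\int k^r>\big(2\cosh(\theta/2)\big)^{-b}\ge\frac{2e^{-b\theta^2/8}}{r+\gamma}=\frac2{r+1}+2(1-\gamma)\epsilon^2+o(\epsilon^2).$$

As $1-\gamma>c$, this contradicts Lemma 5. Hence $\gamma_r\to1-c=\pi^2/3-3$. $\square$

In particular, the lower bound of [8] is accurate up to a vanishing additive error, whose leading term is now known:

$$\beta_r=\frac{r-1}{\log_2\frac{r+1}2}+\frac{(4-\pi^2/3)\log2+o(1)}{(\log r)^2}.$$

The upper bound in (11) improves on that in (2) for every $r\ge35$, because $(r-3)^2>e(r+1)$. The ratio of the new upper bound to the old one tends to $1/2$.

## 5. NORMALIZED MINIMUM ENTROPY CRITERIA OF ORDER $r$

The exponent $\beta_r$ marks exactly how far the criteria of [4] extend to orders above one.

**Corollary 1 (Range of the entropy bound)** *Let $r>1$ and $\beta>0$. The inequality*

$$h_r(Y)\ge\log\|\mathbf{Dg}\|_\beta+\sum_{j=1}^N\left|\frac{g_jd_j}{\|\mathbf{Dg}\|_\beta}\right|^\beta h_r(S_j/d_j)$$

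*holds for all $N$, all sources with densities in $L^r$, all $\mathbf g\ne\mathbf 0$ and all nonsingular $\mathbf D=\operatorname{diag}(d_1,\dots,d_N)$ if and only if $\beta\ge\beta_r$.*

*Proof:* For $\beta\ge\beta_r$, induction on (1) gives

$$e^{\beta h_r(Y)}\ge\sum_j|g_j|^\beta e^{\beta h_r(S_j)}. \tag{13}$$

The claim follows from the concavity of the logarithm, as in [4]. Conversely, the choice $N=2$, $\mathbf g=(1,1)^T$ and $d_j=e^{h_r(S_j)}$ recovers (1). $\square$

For an integer $\beta\ge2$, consider the scale invariant criterion

$$\Psi(Y)=h_r(Y)-\frac1\beta\log|Cum_\beta(Y)|,$$

with the value $+\infty$ when the cumulant vanishes.

**Corollary 2 (Smallest valid cumulant order)** *Let $r>1$, and let $\beta\ge2$ be an integer.*

*(i) Assume that $\beta\ge\beta_r$, that the sources have densities in $L^r$ and finite moments of order $\beta$, and that some $Cum_\beta(S_j)$ is nonzero. Then $\Psi(Y)\ge\min_j\Psi(S_j)$. If $\beta>\beta_r$, equality requires that $Y$ be a scaled source.*

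*(ii) If $\beta<\beta_r$, there are two bounded sources, with bounded densities and positive cumulants of order $\beta$, such that $\Psi(S_1+S_2)<\min_j\Psi(S_j)$.*

*Proof:* (i) Let $\Psi_*=\min_j\Psi(S_j)$. By the additivity of cumulants and by (13),

$$|Cum_\beta(Y)|\le e^{-\beta\Psi_*}\sum_j|g_j|^\beta e^{\beta h_r(S_j)}\le e^{\beta(h_r(Y)-\Psi_*)}.$$

If $\beta>\beta_r$ and at least two $g_j$ are nonzero, the last step is strict. Indeed, the $\ell_\beta$ norm of such a vector is strictly smaller than its $\ell_{\beta_r}$ norm.

(ii) Take two variables $W_1,W_2$ that violate (1). Restricting each density $f$ to the set $\{|x|\le K,\ f\le K\}$ and renormalizing approximates it in $L^1\cap L^r$ as $K\to\infty$. We may therefore assume that the variables and their densities are bounded.

Put $H_j=e^{\beta h_r(W_j)}$, and fix $Q>0$ with $QH_j>Cum_\beta(W_j)$ for both $j$. Let $B_1,B_2$ be Bernoulli variables of parameter $\eta$, independent of each other and of the $W_j$. For small $\eta$, we have $Cum_\beta(B_j)=\eta+O(\eta^2)>0$. We can thus choose $a_j>0$ so that $S_j=W_j+a_jB_j$ satisfies $Cum_\beta(S_j)=QH_j$.

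Whatever the values of $a_j$, this modification changes the densities of $W_1$, $W_2$ and $W_1+W_2$ by a relative amount of at most $4\eta$ in $L^r$. As $\eta\to0$, it follows that $\Psi(S_j)\to-\frac1\beta\log Q$, whereas

$$\Psi(S_1+S_2)\to-\frac1\beta\log Q+\frac1\beta\log\frac{e^{\beta h_r(W_1+W_2)}}{H_1+H_2}<-\frac1\beta\log Q. \qquad\square$$

## 6. NUMERICAL EXAMPLES

Table 1 compares the bounds, which are rounded outwards. The difference between the two sides of (11) is

$$\frac{n\log_2\frac{n+2}{n-2}}{\log_2(n/2-1)\,\log_2(n/2+1)} .$$

It decreases with $n$ and is below $0.35$ at $r=35$. Thus, for $r\ge35$, the smallest valid cumulant order is one of at most two consecutive integers. In each of the rows below it is determined exactly.

**Table 1.** Bounds on $\beta_r$ and the smallest valid cumulant order.

| $r$ | Lower bound | Upper bound (11) | Previous upper bound (2) | Smallest cumulant order |
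|---|---|---|---|---|
| 35 | 8.15 | 8.50 | 14.81 | 9 |
| 50 | 10.48 | 10.76 | 19.22 | 11 |
| 100 | 17.49 | 17.68 | 32.50 | 18 |
| 1000 | 111.40 | 111.48 | 212.35 | 112 |

## 7. CONCLUSIONS

For $r>1$, the cumulant normalization of Rényi's entropy gives a universal contrast exactly when the order of the cumulant reaches $\beta_r$. We have located this threshold within $0.35$ for all $r\ge35$, and within $o(1/\log^2r)$ as $r\to\infty$. It is asymptotically half of the best previous upper bound, and it is asymptotically attained by identically distributed sources that are uniform except for an explicit edge profile. The exact value of $\beta_r$ at finite orders remains open, and Theorem 2 makes no claim for $1<r<35$ or for vector sources.
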